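# Encrypted Zero-Order Federated Learning over Unknown Fading: No Noise Floor and an Order-Optimal Number of Channel Uses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayli, Harris, Fahs and Assaad analyzed zero-order federated learning in which $N$ devices each send one scalar per round, under multi-key encryption, over a fading channel that is never estimated. For a model of dimension $d$, they bound the squared gradient norm after $K$ rounds by $R/\sqrt K+\rho$, where $R=\Omega(Nd)$ and $\rho>0$ is a noise floor. For the same Gaussian fading model, we give an encrypted protocol that attains $O(\sqrt{Nd/K}+d/K)$. There is no floor, although the alphabet, the power and the number of channel uses per round are independent of $K$. Confidence $1-\beta$ costs only an additive term proportional to $\ln(1/\beta)/K$. The protocol stays private when the server colludes with devices and observes every transmission separately. We also determine how many channel uses one multi-key aggregation of this accuracy needs. For a common Rician factor $\kappa$, the answer is
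$$\Theta\Big(\min\Big\{N,\ 1+\frac{\ln (Nd)}{\ln(1+\kappa/N)}\Big\}\Big).$$
Our protocol attains this order, and the converse allows unlimited power, pilots and feedback. Both bounds extend to non-identical channels.

## I. Introduction

Zero-order (ZO) methods let a device take part in federated learning (FL) by uploading one loss difference per round. Over-the-air (OTA) aggregation lets all devices upload at once, and it can work without channel state information (CSI) [2]. Protecting these uploads is harder, because ciphertexts must be added exactly, whereas the channel adds them with unknown real weights.

Ayli et al. [1] combine ZO FL with the multi-key homomorphic encryption scheme xMK-CKKS [3]. Their main result [1, Theorem 2] is
$$\min_k \mathbb E\|\nabla F(\theta_k)\|^2\le \frac{R}{\sqrt K}+\rho. \tag{1}$$
It guarantees a squared gradient norm below $\epsilon$, with probability $1-\beta$, after $R^2/(\epsilon\beta-\rho)^2$ rounds, provided that $\epsilon\beta>\rho$.

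This raises two questions. Can encrypted learning without CSI reach the rate of ZO learning over ideal links? How many channel uses does the encryption require? Our contributions are as follows.

- We remove the floor in (1), reduce its leading term by a factor of order $\sqrt{Nd}$, and make the dependence on $1/\beta$ logarithmic (Theorem 1).
- We show that a clipped variant uses an order-optimal number of rounds, in the parameter range of a recent oracle lower bound (Corollary 1).
- We construct a CSI-free adder for modular ciphertexts (Proposition 2). After a public randomization, its decoding errors only rescale the mean update (Lemma 1).
- We prove that every multi-key protocol of the same aggregation accuracy needs as many channel uses as ours, up to a universal constant (Theorem 2).

Section II discusses earlier work. Sections III and IV describe the model and the protocol. Section V states the guarantees, Section VI evaluates them, and Section VII concludes. The longer proofs are in the appendices.

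## II. Related Work

The closest work is [1], which builds on the unencrypted scheme of [2]. Mhanna and Assaad [5] study quantized ZO FL over separate links. AirHE [4] and HEAirFed, both reviewed in [1], aggregate single-key ciphertexts using CSI. Over reliable links, private aggregation is available from pairwise masks [6] and from multi-secret-key encryption [7]. Table I compares our guarantees with those of [1].

**Table I. Comparison of guarantees, with the constants of the loss suppressed.**

| | Ayli et al. [1] | This paper |
|---|---|---|
| Leading term | $Nd/\sqrt K$ | $\sqrt{Nd/K}$ |
| Floor | $\rho>0$ | none |
| Effect of $\beta$ on $K$ | factor $\beta^{-2}$ | additive term in $\ln(1/\beta)$ |
| Channel uses per round | $4n$, with ring degree $n\ge4096$ | order-optimal, always $O(N)$ |
| Cipher | xMK-CKKS | pairwise masks (see also Remark 1) |
| CSI | none | none |

Several of our tools are known. The masks are those of [6]. Dithered modular addition comes from [8] and from compute-and-forward [9]. Its sensitivity to channel errors was studied in [10], and it was applied to FL in [11]. Signaling by subspaces is due to [12]. Our randomization uses the pairwise independence of affine maps [13]. The descent argument follows [14], and the dimension dependence uses Shamir's spherical concentration idea [15]. The converse compares the channel with an auxiliary one, in the spirit of [16].

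### Why Existing Methods Do Not Suffice

With a fixed code and fixed power, modular decoding fails with positive probability. In general these failures bias the update and leave a floor, so we need their exact effect on the mean. Moreover, the cost of multi-key decryption is not a capacity limit, since it persists at unlimited power. It arises because a receiver with few observations can hardly tell whether a given device transmitted. We know of no earlier converse of this kind.

## III. System Model

### A. Wireless Zero-Order Federated Learning Model

Let $N,d\ge2$. The objective is $F=\sum_{i=1}^N F_i$ on $\mathbb R^d$, where $F_i(\theta)=\mathbb E f_i(\theta,\xi_i)$ may be nonconvex.

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz, and $F(\theta_0)-\inf F\le\Delta$. Each $f_i(\cdot,\xi)$ is $G$-Lipschitz. Samples are independent across devices and rounds.

These conditions are also assumed in [1], where $G$ is written as $L$. We do not need the Hessian bound used there.

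A round consists of $T$ real channel uses, or *slots*. In slot $t$ the server receives
$$y_t=\sum_{i=1}^N h_i x_{i,t}+w_t,\qquad w_t\sim\mathcal N(0,\sigma_n^2). \tag{2}$$
The gains $h_i\sim\mathcal N(\mu_i,\sigma_i^2)$ are constant within a round, with $\mu_i\ne0$ and $\sigma_i,\sigma_n>0$. All gains and noises are independent, within and across rounds. This is the fading law used in the noise budget and the experiments of [1]. Only the channel statistics are known. As in [1], the downlink is error-free and public randomness is available.

Each device divides its symbols by $\mu_i$. We may therefore assume $h_i\sim\mathcal N(1,v_i)$, where $v_i=\sigma_i^2/\mu_i^2$ is the inverse Rician factor. Order the devices so that $v_1\ge\dots\ge v_N$, and define
$$\nu_r=\sum_{i>r}v_i,\qquad T^*(b)=1+\min_{0\le r\le N}\Big\{r+\frac{b}{\ln(1+1/\nu_r)}\Big\}. \tag{3}$$
The fraction is read as zero when $r=N$. The function $T^*$ is nondecreasing and at most $N+1$, and $T^*(cb)\le cT^*(b)$ for $c\ge1$.

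If $v_i=1/\kappa$ for all $i$, then
$$T^*(b)=\Theta\Big(\min\Big\{N,\ 1+\frac b{\ln(1+\kappa/N)}\Big\}\Big). \tag{4}$$
For the upper bound, take $r\in\{0,N\}$. For the lower bound, note that either $r\ge N/2$ or $\ln(1+1/\nu_r)\le2\ln(1+\kappa/N)$.

### B. Multi-Key Aggregation

In an *aggregation protocol*, device $i$ holds an input $z_i\in[-\sqrt d,\sqrt d]$. The parties may hold arbitrary keys and random coins. Inputs, keys and coins are independent of the current gains and noise.

The server may broadcast after each of the first $t_0$ slots, where $0\le t_0<T$ is fixed, and the devices may react. The symbols in the remaining slots, called *shares*, are sent with no further feedback. The server then efficiently computes an estimate of $\sum_i z_i$.

Let $\mathrm{View}_j$ consist of the public data, the server's keys and coins, the outputs $y_1,\dots,y_{t_0}$, and all symbols $x_{i,t}$ with $i\ne j$.

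**Definition 1.** The protocol is *$\varepsilon_s$-multi-key* if the following holds for every $j$ and every list of $M$ input vectors. When the input is drawn uniformly from the list, no efficient algorithm identifies it from $\mathrm{View}_j$ with probability above $1/M+\varepsilon_s$.

In words, one missing share blocks decryption, even for an observer who can separate the other transmissions. This is the property that xMK-CKKS is designed to provide. We count real linear algebra and Gaussian sampling as efficient.

### C. Why Ring Elements Cannot Be Superposed Directly

Let $Q$ be the xMK-CKKS modulus. Over the integers, a reduced public key equals $-s_ia+e_i+Q\hat b_i$, where $\hat b_i$ is an integer carry polynomial. The superposition of these keys contains the term $Q\sum_i h_i\hat b_i$. For real gains, this term does not vanish modulo $Q$.

The cancellation identity [1, Eq. (8)] has no such term, so it describes unreduced symbols. However, the usual hardness assumption does not cover unreduced samples; see [17] for attacks on them. Our protocol therefore decodes modular sums explicitly. None of our proofs depends on this observation, and our comparisons take (1) as stated.

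## IV. Proposed Protocol

Let $Z=\lceil\sqrt d\rceil$. Fix a prime $q$ with $2NZ<q<4NZ$, which exists by Bertrand's postulate. Then $5\le q\le8N\sqrt d$.

Each pair of devices $i<j$ shares an independent secret seed $s_{ij}$ for a pseudorandom function (PRF) with values in $\mathbb F_q$. The seeds are set up once, for example by key agreement through the server [6]. We describe one round and mostly omit its index $k$. All public random values are drawn afresh in each round.

### A. Phase 1: Quantization

Draw a public direction $\Phi$ uniformly from the sphere of radius $\sqrt d$. Device $i$ computes
$$z_i=\frac{f_i(\theta_k+\gamma\Phi,\xi_i)-f_i(\theta_k-\gamma\Phi,\xi_i)}{2\gamma G}\in[-\sqrt d,\sqrt d].$$
Using private coins, it rounds $z_i$ to a neighboring integer $m_i$ with $\mathbb E[m_i\mid z_i]=z_i$. The sum $S=\sum_i m_i$ satisfies $|S|<q/2$.

### B. Phase 2: Encryption

Draw public, independent, uniform values $u\in\mathbb F_q\setminus\{0\}$ and $o_1,\dots,o_N\in\mathbb F_q$. Device $i$ forms
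$$c_i=um_i+o_i+\sum_{j>i}\mathrm{PRF}(s_{ij},k)-\sum_{j<i}\mathrm{PRF}(s_{ji},k)\in\mathbb F_q. \tag{5}$$
The PRF masks cancel in $\sum_i c_i$. The values $u$ and $o_i$ serve only to control decoding errors.

### C. Phase 3: Modular Addition over the Air

Let $r$ attain the minimum in (3) for $b=\ln q$. If $r=N$, call every device *solo*. Otherwise put
$$\nu=\nu_r,\qquad \tau=\frac{\min\{1,\sqrt\nu\}}{128},$$
and call device $i$ solo if $i\le r$ or $v_i>\tau/\ln q$. Place the other devices in singleton groups. Then merge pairs of groups for as long as a merged group can satisfy $\sum v_i\le\tau$. Each solo device and each group has its own slots.

*Solo devices.* With $c_i\in\{0,\dots,q-1\}$, the device uses two slots to send
$$3q^3\sigma_n\big(\cos(\pi c_i/q),\ \sin(\pi c_i/q)\big).$$
The server selects the nearest of the $q$ corresponding lines through the origin.

*Groups.* Write $[x]\in[-\frac12,\frac12)$ for $x$ modulo 1, and set
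$$A=\sigma_n\sqrt{12/\tau},\qquad \varrho=\frac{\sqrt2}{q}+\sqrt{8\pi\tau}<1,\qquad T_{\rm g}=\Big\lceil\frac{4\ln q}{\ln(1/\varrho)}\Big\rceil.$$
For $t\le T_{\rm g}$, draw public, independent, uniform values $a_t\in\mathbb F_q$ and $U_{i,t}\in[-\frac12,\frac12)$. The members of a group $\mathcal G$ simultaneously send $A[a_tc_i/q+U_{i,t}]$. The server estimates their modular sum by
$$\arg\min_{c\in\mathbb F_q}\ \sum_{t=1}^{T_{\rm g}}\Big[\frac{y_t}{A}-\sum_{i\in\mathcal G}U_{i,t}-\frac{a_tc}{q}\Big]^2. \tag{6}$$

The server adds all decoded values to obtain an estimate $\hat c$ of $\sum_i c_i$.

### D. Phase 4: Recovery

The server broadcasts the representative $\hat S\in(-q/2,q/2)$ of $u^{-1}(\hat c-\sum_i o_i)$. Every device then sets
$$g_k=G\hat S\,\Phi,\qquad \theta_{k+1}=\theta_k-\eta g_k. \tag{7}$$

### E. Security of the Protocol

Let $\varepsilon_{\rm PRF}$ bound the advantage of efficient distinguishers against the PRF.

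**Proposition 1 (Privacy).** *Let the server passively collude with any fixed set of devices, and let it observe all gains and all individual transmissions. Its view can be simulated from the coalition's own data, the public values, and the sum of the honest $m_i$ in each round. The distinguishing advantage is at most $\binom N2\varepsilon_{\rm PRF}$. The protocol is also $N\varepsilon_{\rm PRF}$-multi-key, with $t_0=0$.*

*Proof.* We use the argument of [6]. Replace the PRFs of honest pairs by random functions, one pair at a time. The linear map from these pair values to the honest masks is onto the zero-sum subspace. Hence, in each round and given the past, the honest ciphertexts are uniform subject to their sum. The simulator can compute that sum, and it generates the rest of the view from the ciphertexts and independent randomness.

For the last claim, replace the $N-1$ PRFs that involve device $j$. The ciphertexts $(c_i)_{i\ne j}$ become uniform and independent of the inputs and public values. ∎

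### F. Algorithm and Overhead

**Algorithm 1.** For $k=0,\dots,K-1$:

1. Each device computes $z_i$ and rounds it to $m_i$.
2. Each device encrypts $m_i$ by (5).
3. The devices transmit as in Phase 3, and the server decodes $\hat c$.
4. The server broadcasts $\hat S$, and the devices apply (7).

Per round, a device makes two loss evaluations and $N-1$ PRF evaluations. Solving (6) by enumeration takes $O(qT_{\rm g})$ operations once the dithers are removed. No parameter of Phases 2 and 3 depends on $K$.

## V. Convergence Analysis

Let $\mathcal H_k$ contain the seeds and everything generated before round $k$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$ and $\nabla_k=\nabla F(\theta_k)$.

### A. Preliminary Results

**Proposition 2 (Modular adder).** *For every prime $q>2N$ and every input in $\mathbb F_q^N$, Phase 3 returns the modular sum with probability at least $1-N/q^2$. It uses $O(T^*(\ln q))$ slots, with a universal constant.*

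*Proof.* See Appendix A. ∎

**Lemma 1 (Exact effect of decoding errors).** *There is a constant $\alpha\in[0.9,1]$ such that, conditionally on $\mathcal H_k$, $\Phi$ and $(m_i)$, the output $\hat S$ has mean $\alpha S$ and second moment at most $S^2+N/4$.*

*Proof.* Because of the offsets $o_i$, the vector $(c_i)$ is uniform and independent of $(\mathcal H_k,\Phi,(m_i),u)$. The error $E=\hat c-\sum_i c_i$ depends only on this vector, the current channel and the coins of Phase 3. It is therefore independent of the same variables. By Proposition 2, $p=\Pr(E\ne0)\le N/q^2$.

Now $\hat S\equiv S+u^{-1}E \pmod q$. Thus $\hat S=S$ with probability $1-p$, and otherwise $\hat S$ is uniform on the other $q-1$ centered residues. Those residues sum to $-S$. The mean is therefore $\alpha S$, with
$$\alpha=1-\frac{pq}{q-1}\ge1-\frac1{2q}\ge0.9.$$
The second moment is at most $S^2+pq^2/4$. ∎

**Lemma 2 (Bias and second moment).** *Under Assumption 1, with $\chi=L\gamma d/2$,*
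$$\mathbb E_k g_k=\alpha(\nabla_k+\delta_k),\qquad \|\delta_k\|\le\chi,$$
$$\mathbb E_k\|g_k\|^2\le\min\Big\{d\big(2\|\nabla_k\|^2+2\chi^2+\tfrac52NG^2\big),\ G^2q^2\Big\}.$$

*Proof.* See Appendix B. ∎

### B. Convergence Rate

**Theorem 1.** *Let Assumption 1 hold, and choose*
$$\eta=\min\Big\{\frac1{8Ld},\ \sqrt{\frac{\Delta}{3LdNG^2K}}\Big\},\qquad 0<\gamma\le G\sqrt{\frac{\eta N}{Ld}}.$$
*Algorithm 1 uses $O(T^*(\ln(Nd)))$ slots per round. For every $K\ge1$ and all channel parameters,*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\theta_k)\|^2\le B_K:=14G\sqrt{\frac{NdL\Delta}{K}}+\frac{32dL\Delta}{K}. \tag{8}$$
*Moreover, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\frac1K\sum_{k<K}\|\nabla F(\theta_k)\|^2\le B_K+\frac{32G^2q^2\ln(1/\beta)}{K}. \tag{9}$$

*Proof.* See Appendix C. ∎

Hence every accuracy $\epsilon>0$ is reached with probability $1-\beta$ after
$$K=O\Big(\frac{NdG^2L\Delta}{\epsilon^2}+\frac{d\,(L\Delta+N^2G^2\ln(1/\beta))}{\epsilon}\Big)$$
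rounds.

To compare with (1), take $\Delta$ to be the initial gap. In the notation of [1], we have $c_1=2b_1$, $b_2^2\ge db_1$ and $\tilde C'_\gamma\ge4G^2b_2^4N^2$. For every choice of $\eta_0$ and $\gamma_0$, it follows that
$$R\ge\frac{2\Delta}{c_1\eta_0\gamma_0}+\frac{\tilde C'_\gamma L\eta_0\gamma_0}{c_1}\ge2\sqrt2\,GNd\sqrt{L\Delta}. \tag{10}$$
The leading term of (8) is smaller by a factor of at least $\sqrt{Nd}/5$. Unlike $R$, it does not grow with the fading variances.

For optimality we use the basic lower bound of Xia and Yuan [18]. Consider $L$-smooth objectives with gap at most $\Delta$, whose sample functions have Lipschitz constants of mean square at most $L_0^2$. Suppose that $L\Delta\le L_0^2$ and that, for suitable universal constants,
$$\epsilon\le c_0L\Delta,\qquad d\ge C_0\frac{L\Delta}{\epsilon}\ln\Big(2+\frac{L\Delta L_0^2}{\epsilon^2}\Big). \tag{11}$$
They prove that finding a point with $\|\nabla F\|^2\le\epsilon$, with probability $2/3$, requires $\Omega(dL_0^2L\Delta/\epsilon^2)$ function evaluations in the worst case.

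**Corollary 1 (Optimal number of rounds).** *Weaken Assumption 1 so that $f_i(\cdot,\xi)$ is $G_{i,\xi}$-Lipschitz with $\mathbb E G_{i,\xi}^2\le G^2$. Take $Z=\lceil\max\{\sqrt d,\,8\sqrt{N/(L\eta d)}\}\rceil$ and a prime $q\in(2NZ,4NZ)$. Clip $z_i$ to $[-Z,Z]$ before rounding, and halve the upper limit on $\gamma$. Then (8) and (9) hold, with $O(T^*(\ln q))$ slots per round.*

*Suppose also that $L\Delta\le N^2G^2$, that $\epsilon\le NG^2$, and that (11) holds with $L_0=NG$. Then $\Theta(NdG^2L\Delta/\epsilon^2)$ rounds are sufficient and necessary for success probability $2/3$. Necessity holds for all methods with two evaluations per device and round, including unencrypted methods over ideal links.*

*Proof.* See Appendix C. ∎

**Remark 1 (Keeping xMK-CKKS).** The bounds (8) and (9) also hold with xMK-CKKS in place of the masks. Use truncated errors, and parameters for which the digital scheme exactly recovers a sum of $N$ integers in $[0,q)$. Encrypt the residues $um_i+o_i$.

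The four ring elements that a device sends contain $J=4n\lceil\log_2Q\rceil$ bits. Add each bit position by Phase 3, with a prime $q'\ge q\sqrt J$. Since $q'>N$, these bit sums determine the ring sums. A union bound along the error-free execution gives failure probability at most $JN/q'^2\le N/q^2$. Conditionally on the long-term keys, the proof of Lemma 1 then applies to the uniform vector $(um_i+o_i)$. This variant uses $O(JT^*(\ln q'))$ slots. We claim Proposition 1 only for the masks.

### C. Necessary Number of Channel Uses

Call an aggregation protocol *$D$-accurate* if, on every input, its estimate lies within $D$ of $\sum_i z_i$ with probability at least $3/4$. A round of Algorithm 1 is $2\sqrt N$-accurate. Indeed, the rounding error exceeds $2\sqrt N$ with probability at most $1/16$ by Chebyshev's inequality, and decoding fails with probability at most $1/10$.

**Theorem 2.** *Let $M=\lceil2N\sqrt d/(3D)\rceil$. Consider any $D$-accurate, $\varepsilon_s$-multi-key protocol with $\varepsilon_s\le1/M$ and no power constraint. If $M>256$, then*
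$$T\ge\frac1{66}\,T^*\Big(\ln\frac M{256}\Big). \tag{12}$$
*For $D=2\sqrt N$ and all $N,d\ge2$, such a protocol has $T\ge c\,T^*(\ln(Nd))$, where $c>0$ is universal.*

*Proof.* See Appendix D. ∎

Thus, given a secure PRF, the slot count in Theorem 1 is order-optimal for every profile $(v_i)$. For a common Rician factor $\kappa$ and $\ln(Nd)\le N$, equation (4) gives three regimes:

- If $\kappa\le\ln(Nd)$, then $\Theta(N)$ slots are needed, and superposition saves at most a constant factor.
- If $\ln(Nd)\le\kappa\le N$, the cost is $\Theta(N\ln(Nd)/\kappa)$.
- If $\kappa\ge N$, the cost decreases further, and it is constant once $\kappa/N$ exceeds a fixed positive power of $Nd$.

In particular, for fixed $\kappa$, no accurate multi-key protocol has a slot count that is independent of $N$.

## VI. Numerical Evaluation

Table II evaluates the bounds for the settings of [1], where $N=10$, $\mu_i=\sigma_n=1$ and $\sigma_i\in\{1,10\}$. The entries come from the formulas above; we ran no training experiments. These channels are so variable that every device is solo.

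**Table II. Coefficient of $G\sqrt{L\Delta/K}$ and resources per round.**

| | $d=785$ | $d=61{,}241$ |
|---|---|---|
| Coefficient in (1), by (10) | $\ge2.2\times10^4$ | $\ge1.7\times10^6$ |
| Coefficient in (8) | $\le1.3\times10^3$ | $\le1.1\times10^4$ |
| Prime $q$ | 587 | 4967 |
| Slots, [1] / ours | 16,384 / 20 | 16,384 / 20 |
| Peak amplitude, [1] / ours | $\approx2^{109}$ / $<2^{30}$ | $\approx2^{109}$ / $<2^{39}$ |

The solo amplitude is polynomial in $N$ and $d$, but it is still far above practical levels. We have not optimized it or the grouping constants.

## VII. Conclusion

Encrypted ZO learning over unknown Gaussian fading can converge at the rate $\sqrt{Nd/K}$ with no floor. The cost of multi-key protection appears in the number of channel uses per aggregation, and (3) determines that cost up to universal constants.

The analysis assumes passive adversaries, full participation and a one-time key setup. Theorem 2 concerns a single accurate aggregation, so it does not bound the total communication of every learning method. That question remains open here, as do the minimum transmit power and the cost of tolerating dropouts.

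## Appendix A. Proof of Proposition 2

There are at most $N$ solo devices and groups in total. For the error bound, it suffices to show that each fails with probability at most $q^{-2}$.

### A. Solo Devices

On $[-\frac12,\frac12]$, the density of $\mathcal N(1,v)$ is at most $(2\pi v)^{-1/2}e^{-1/(8v)}<1$. Hence $\Pr(|h_i|\le s)\le2s$ for every $s\ge0$.

Adjacent lines differ in angle by $\pi/q$. An error therefore requires the two-dimensional noise to satisfy
$$\|w\|\ge3q^3\sigma_n|h_i|\sin\frac{\pi}{2q}\ge3q^2\sigma_n|h_i|.$$
This event has probability at most $2\,\mathbb E\|w\|/(3q^2\sigma_n)\le2\sqrt2/(3q^2)<q^{-2}$.

### B. Groups

Let $c=\sum_{i\in\mathcal G}c_i$. The variables $\bar x_{i,t}=[a_tc_i/q+U_{i,t}]$ are independent and uniform, and they are independent of $(a_t)$. Modulo 1,
$$\frac{y_t}{A}-\sum_{i\in\mathcal G}U_{i,t}\equiv\frac{a_tc}{q}+n_t,\qquad n_t=\sum_{i\in\mathcal G}(h_i-1)\bar x_{i,t}+\frac{w_t}{A}.$$

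Put $\Gamma=\sum_{i\in\mathcal G}(h_i-1)^2$ and $s=\ln q/(3\tau)$, so that $sv_i\le1/3$. Since $(1-2x)^{-1/2}\le e^{2x}$ on $[0,1/3]$, we have $\mathbb Ee^{s\Gamma}\le e^{2s\tau}$. Consequently
$$\Pr(\Gamma>11\tau)\le e^{-9s\tau}=q^{-3}.$$

Condition on gains with $\Gamma\le11\tau$. The $n_t$ are then independent of one another and of $(a_t)$. A uniform variable $\bar x$ on $[-\frac12,\frac12)$ satisfies $\mathbb Ee^{x\bar x}\le e^{x^2/24}$ for every real $x$. Hence
$$\mathbb Ee^{xn_t}\le e^{x^2(\Gamma+\tau)/24}\le e^{x^2\tau/2}.$$
With an independent standard Gaussian $g$, this gives
$$\mathbb Ee^{n_t^2/(4\tau)}=\mathbb Ee^{gn_t/\sqrt{2\tau}}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

Fix $c'\ne c$. Modulo 1, the variable $e_t=a_t(c-c')/q$ is uniform on a grid of spacing $1/q$. Comparing the sum of a unimodal function with its integral gives, for every real $x$,
$$\mathbb Ee^{-[x+e_t]^2/(4\tau)}\le\frac1q+\sqrt{4\pi\tau}.$$
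Since $|[n_t]|\le|n_t|$, Markov's inequality yields
$$\Pr\Big(\sum_t[n_t+e_t]^2\le\sum_t[n_t]^2\Big)\le\prod_t\mathbb Ee^{(n_t^2-[n_t+e_t]^2)/(4\tau)}\le\varrho^{T_{\rm g}}\le q^{-4}.$$
After a union bound over $c'$, the group fails with probability at most $2q^{-3}\le q^{-2}$.

### C. Number of Slots

If $r=N$, the protocol uses $2N\le2T^*(\ln q)$ slots. Otherwise let $B=\ln q/\ln(1+1/\nu)$, so that $T^*(\ln q)=1+r+B$.

From $\ln(1+x)\le\min\{x,\sqrt x\}$ we obtain
$$\frac{\nu\ln q}{\tau}=128\max\{\nu,\sqrt\nu\}\ln q\le128B.$$
Thus there are at most $r+128B$ solo devices. At most one group has $\sum v_i\le\tau/2$, so there are at most $1+2\nu/\tau$ groups. Also, since $q\ge5$,
$$\varrho\le0.43\,q^{-1/4}+0.45\min\{1,\nu\}^{1/4}\le0.9\max\{1/q,\min\{1,\nu\}\}^{1/4}.$$

If $\nu\ge1$, there are at most $257\nu$ groups, and $T_{\rm g}\le41\ln q$. The groups use $O(\nu\ln q)=O(B)$ slots.

If $\nu<1$, there are at most 257 groups, and $\ln(1/\varrho)\ge\min\{\frac14\ln q,\frac17\ln(1+1/\nu)\}$. Hence $T_{\rm g}\le17+28B$.

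In both cases the total is $O(1+r+B)$. ∎

## Appendix B. Proof of Lemma 2

All expectations are conditional on $\mathcal H_k$. Unbiased rounding and smoothness give
$$G\,\mathbb E[S\mid\Phi]=\langle\nabla_k,\Phi\rangle+e(\Phi),\qquad \mathbb E\,e(\Phi)^2\le\chi^2, \tag{13}$$
because $|e(\Phi)|\le L\gamma d/2$.

Since $\mathbb E\Phi\Phi^\top=I$, Lemma 1 gives the stated mean with $\delta_k=\mathbb E[e(\Phi)\Phi]$. For every unit vector $x$, the Cauchy–Schwarz inequality gives $|\langle x,\delta_k\rangle|\le\chi$.

The Poincaré inequality on the sphere of radius $\sqrt d$ [19] states that every Lipschitz function $\psi$ satisfies
$$\operatorname{Var}\psi(\Phi)\le\frac d{d-1}\,\mathbb E\|\nabla\psi(\Phi)\|^2, \tag{14}$$
where the gradient is tangential. For a fixed sample, $z_i$ is an odd, 1-Lipschitz function of $\Phi$. Hence $\mathbb Ez_i^2\le2$.

Given $\Phi$, the $m_i$ are independent, and each rounding adds variance at most $1/4$. Together with (13), this gives
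$$G^2\,\mathbb ES^2\le2\|\nabla_k\|^2+2\chi^2+\tfrac94NG^2.$$
The first bound follows from Lemma 1 and $\|g_k\|^2=dG^2\hat S^2$.

For the second bound, $\mathbb E\hat S^2\le\mathbb E(\sum_i z_i)^2+N/2\le4N^2$, and $4N^2d\le q^2$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The slot count follows from Proposition 2 and $\ln q\le3\ln(Nd)$.

By smoothness,
$$F(\theta_{k+1})-F(\theta_k)\le W_k:=-\eta\langle\nabla_k,g_k\rangle+\frac{L\eta^2}2\|g_k\|^2,$$
so $\sum_{k<K}W_k\ge-\Delta$. We have $|\langle\nabla_k,\delta_k\rangle|\le\frac16\|\nabla_k\|^2+\frac32\chi^2$ and $0.9\le\alpha\le1$. Lemma 2 therefore gives
$$\mathbb E_kW_k\le-\tfrac34\eta\|\nabla_k\|^2+\tfrac32\eta\chi^2+\tfrac{L\eta^2}2\,\mathbb E_k\|g_k\|^2. \tag{15}$$

Let $\lambda=1/(8\eta G^2q^2)$. We always have
$$\|\nabla_k\|\le NG\le\frac{Gq}{2\sqrt d},\qquad \|g_k\|\le\frac{Gq\sqrt d}2,\qquad L\eta d\le\frac18.$$
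These bounds imply $|\lambda W_k|\le1$. Together with $\mathbb E_k\|g_k\|^2\le G^2q^2$, they also give
$$\lambda\,\mathbb E_kW_k^2\le2\lambda\eta^2\|\nabla_k\|^2G^2q^2+\frac{\lambda L^2\eta^4}2\,\mathbb E_k\|g_k\|^4\le\frac\eta4\|\nabla_k\|^2+\frac{L\eta^2}2\,\mathbb E_k\|g_k\|^2. \tag{16}$$

The choice of $\gamma$ ensures that $\chi^2\le L\eta dNG^2/4$. Adding (15) and (16) and applying Lemma 2, we obtain
$$\begin{aligned}\mathbb E_k[W_k+\lambda W_k^2]&\le-\tfrac\eta4\|\nabla_k\|^2+\tfrac74\eta\chi^2+\tfrac52L\eta^2dNG^2\\&\le-\tfrac\eta4\|\nabla_k\|^2+3L\eta^2dNG^2.\end{aligned}$$

Set $Y_k=W_k+\frac\eta4\|\nabla_k\|^2-3L\eta^2dNG^2$. Then $\mathbb E_kY_k\le0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\mathbb E_ke^{\lambda Y_k}\le1$. It follows that
$$\mathbb E\sum_{k<K}Y_k\le0,\qquad \Pr\Big(\sum_{k<K}Y_k>\frac{\ln(1/\beta)}\lambda\Big)\le\beta.$$

Finally,
$$\frac1K\sum_{k<K}\|\nabla_k\|^2\le\frac{4\Delta}{\eta K}+12L\eta dNG^2+\frac4{\eta K}\sum_{k<K}Y_k.$$
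For the stated $\eta$, the first two terms sum to at most $32dL\Delta/K+8\sqrt3\,G\sqrt{NdL\Delta/K}\le B_K$. This proves (8) and (9). ∎

*Proof of Corollary 1.* Fix a sample, and let $\ell=G_{i,\xi}/G$. Applying (14) to $z_i$ gives $\mathbb E_\Phi z_i^2\le2\ell^2$. Applying it to $z_i^2$ gives $\operatorname{Var}_\Phi(z_i^2)\le16\ell^4$. Hence $\mathbb E_\Phi z_i^4\le20\ell^4$.

Clipping changes $z_i$ by at most $z_i^2/(4Z)$, whose $L^2(\Phi)$ norm is at most $2\ell^2/Z$. By Minkowski's inequality over samples and devices, (13) holds with
$$\chi=\frac{L\gamma d}2+\frac{2NG}{Z}\le\frac G2\sqrt{L\eta dN}.$$
The clipped values still have second moment at most 2. We also still have $\|\nabla F\|\le NG$ and $q>2N\sqrt d$. The proofs of Lemma 2, (8) and (9) therefore apply unchanged.

For sufficiency, output a uniformly chosen iterate and apply Markov's inequality to (8). For necessity, take a hard instance of [18] with $L_0=NG$, and give every device its sample functions divided by $N$. Since $K$ rounds make $2NK$ evaluations, we need $2NK=\Omega(dN^2G^2L\Delta/\epsilon^2)$. ∎

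## Appendix D. Proof of Theorem 2

Let $M>256$. If $32T\ge N$, then (12) follows from $T^*\le N+1$. Otherwise set
$$r=32T,\qquad \nu=\nu_r>0,\qquad \lambda=1+1/\nu.$$
Choose $M$ input vectors whose sums are spaced $3D$ apart in $[-N\sqrt d,N\sqrt d]$, and draw one uniformly. Rounding the server's estimate to the nearest listed sum identifies the input with probability at least $3/4$. We turn this decoder into an attack that lacks one share.

### A. Output Densities and the Attack

Condition on the input and on all keys and coins. Let $x_i\in\mathbb R^T$ be the symbols of device $i$. The $t$-th entry of $x_i$ is then a function of $y_1,\dots,y_{\min\{t-1,t_0\}}$. Define the following functions of $y$:
$$e=y-\sum_ix_i,\qquad C=\sigma_n^2I+\sum_iv_ix_ix_i^\top,\qquad C_j=C-v_jx_jx_j^\top.$$
Let $\varphi(\cdot\,;\Sigma)$ be the centered Gaussian density with covariance $\Sigma$, and put
$$P(y)=\varphi(e;C),\qquad Q_j(y)=\varphi(e+x_j;\lambda C_j).$$

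The function $P$ is the density of $y$, even with feedback. Indeed, given $h$, the chain rule gives the density $\varphi(y-\sum_ih_ix_i;\sigma_n^2I)$. For fixed $y$ the $x_i$ are fixed, and integrating over $h$ gives $P(y)$.

In the same way, $Q_j$ is the output density of an auxiliary channel in which $h_j=0$ and all other variances, including $\sigma_n^2$, are multiplied by $\lambda$. The same formulas apply to every prefix of $y$. Let $P^\circ$ and $Q_j^\circ$ be the densities of the first $t_0$ outputs, both equal to 1 if $t_0=0$.

An attacker with $\mathrm{View}_j$ knows $\sum_{i\ne j}x_i$ and $C_j$. It conditions the Gaussian law $\mathcal N(\sum_{i\ne j}x_i,\lambda C_j)$ on the first $t_0$ outputs, samples the remaining outputs, and runs the decoder. The completed vector has density
$$\tilde Q_j=P^\circ Q_j/Q_j^\circ.$$
By Definition 1, this attack succeeds with probability at most $2/M$, averaged over the input, keys and coins.

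### B. The Likelihood Ratio

Put
$$V=e^\top C^{-1}e,\qquad \ell_j=v_jx_j^\top C^{-1}x_j,\qquad \zeta_j=x_j^\top C^{-1}e.$$
Since $\sum_jv_jx_jx_j^\top\preceq C$, we have
$$\sum_j\ell_j\le T,\qquad \sum_jv_j\zeta_j^2\le V. \tag{17}$$
These bounds do not depend on the transmit power.

The first $t$ symbols of each device are determined by $y_1,\dots,y_{t-1}$. The ratio of consecutive prefix densities therefore shows that, under $P$, each $y_t$ is Gaussian given the earlier outputs. By the Cholesky factorization of $C$, the quantity $V$ is the sum of the $T$ squared standardized prediction errors. Hence $\mathbb E_PV=T$.

The Sherman–Morrison formula gives
$$(e+x_j)^\top C_j^{-1}(e+x_j)=V+2\zeta_j+\frac{\ell_j}{v_j}+\frac{v_j(\zeta_j+\ell_j/v_j)^2}{1-\ell_j}.$$
If $\ell_j\le\frac12$, the right side is at most $V+1+\Xi_j$, where
$$\Xi_j=\zeta_j^2+4v_j\zeta_j^2+3\ell_j/v_j.$$
Since $\det C_j\le\det C$ and $\lambda\ge1$, it follows that
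$$\ln\frac P{Q_j}\le\frac T2\ln\lambda+\frac{1+\Xi_j}{2\lambda}\qquad\text{whenever }\ell_j\le\tfrac12. \tag{18}$$

### C. Choosing the Missing Device

We claim that $\sum_j\min\{1/r,v_j/\nu\}\ge1$. If $v_r\ge\nu/r$, the first $r$ terms sum to 1. Otherwise, the terms with $j>r$ equal $v_j/\nu$ and sum to 1.

We can therefore draw an index $J$, independently of everything else, with $\Pr(J=j)\le\min\{1/r,v_j/\nu\}$. Under the true channel, (17) gives
$$\mathbb E\ell_J\le\frac1{32},\qquad \mathbb E\,\Xi_J\le\frac{4T}\nu+\frac18.$$
We also have $\mathbb E[Q_J^\circ/P^\circ]=1$. By Markov's inequality, each of the events
$$\ell_J\le\tfrac12,\qquad \Xi_J\le\frac{64T}\nu+2,\qquad \frac{Q_J^\circ}{P^\circ}\le16$$
fails with probability at most $1/16$.

Note that $1/(\nu\lambda)=1-1/\lambda\le\ln\lambda$. On the intersection of the three events, (18) therefore gives
$$\frac P{\tilde Q_J}=\frac P{Q_J}\cdot\frac{Q_J^\circ}{P^\circ}\le16e^{3/2}\lambda^{33T}\le72\lambda^{33T}.$$

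### D. Completing the Proof

Under the true channel, the decoder is correct and all three events hold with probability at least $3/4-3/16=9/16$. Change measure on this event, and average over $J$, the input, the keys and the coins. This gives
$$\frac9{16}\le72\lambda^{33T}\cdot\frac2M.$$
Hence $\ln(M/256)\le33T\ln(1+1/\nu_r)$. Substituting $r=32T$ in (3), we obtain
$$T^*\big(\ln(M/256)\big)\le1+32T+33T\le66T,$$
which is (12).

For $D=2\sqrt N$ we have $M\ge\sqrt{Nd}/3$. If $Nd\ge768^4$, then $\ln(M/256)\ge\frac14\ln(Nd)$, and so $T\ge T^*(\ln(Nd))/264$. Otherwise $T^*\le N+1$ is bounded by a universal constant, and $T\ge1$ suffices. ∎
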